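\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{booktabs}
\usepackage{float}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\DeclareMathOperator{\EE}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title{A Short Proof of the Tight Bounds for List Replicable Bias Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that estimates the biases of $d$ coins is $(k,\eps,\delta)$-list replicable if, with probability at least $1-\delta$, it returns one of at most $k$ vectors that are determined by the true biases and have $\ell_\infty$ error at most $\eps$. Chen, Bastan, Pavan, and Vinodchandran proved that $\widetilde\Theta\left(\frac{d^2}{\eps^2\log k}\right)$ tosses are necessary and sufficient for every $k\in[d+1,2^d]$. Their lower bound depends on the neighborhood Sperner/KKM lemma, whose proof uses the Brunn--Minkowski inequality.

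We give short proofs of both bounds from calculus and Hoeffding's inequalities. The lower bound comes from integrating the derivatives of the output probabilities along coordinate lines. The upper bound comes from one deterministic bisection algorithm that handles every list size. This algorithm also saves logarithmic factors: for $k=d+1$ it makes $O\left(\frac{d^2}{\eps^2}\log\frac1\delta\right)$ tosses.
\end{abstract}

\section{Introduction}
An estimator that is run twice on fresh data will usually give two different answers, even if both are accurate. \emph{List replicability} \cite{DPVV2023,CMY2023} limits this variation. It asks that the answer almost always come from a short list that is fixed by the unknown distribution.

The basic example is the estimation of the biases of $d$ coins, each to within $\eps$. With no restriction on the list, $\widetilde O(d/\eps^2)$ tosses are enough. For small failure probability, the shortest possible list has $d+1$ elements, and the first algorithm to attain this size made $\widetilde O(d^3/\eps^2)$ tosses \cite{DPVV2023}. Chen, Bastan, Pavan, and Vinodchandran \cite{CBPV2026} recently showed that the correct bound is $\widetilde\Theta(d^2/\eps^2)$, and that lists of size $k\in[d+1,2^d]$ cost $\widetilde\Theta\left(\frac{d^2}{\eps^2\log k}\right)$ tosses.

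Their lower bound uses a theorem on colorings of the $d$-dimensional cube to find a small ball on which the most likely output takes many values. Their algorithm is built in stages: a randomized procedure of small expected cost is truncated, then repeated, and then applied to blocks of coins. This note concerns the following question.
\begin{center}
\textit{Can the price of list replicability be derived from one-dimensional arguments alone?}
\end{center}
We show that it can. For the lower bound, we change one bias at a time and add up the contributions of the $d$ coordinates. For the upper bound, we find a good rounding shift by bisecting an interval. Each argument treats all list sizes at once, and together they imply every bound in the main theorems of \cite{CBPV2026}.

\section{Related Works}

\paragraph{List replicability.}
The notion is due to \cite{DPVV2023} and \cite{CMY2023}. Algorithms for bias estimation based on geometric partitions appear in \cite{DPVV2023,WDPRV2024}. The closest work is \cite{CBPV2026}, which contains the theorem proved here and the only earlier proof of it that we know. Its main geometric tool, the neighborhood Sperner/KKM lemma, is proved in \cite{WDPRV2023,WDPRV2024}. We keep several ideas from \cite{CBPV2026}: the cube of hard instances, the common rounding shift with its list of size $d+1$, and the rule that a coin is no longer tossed once its rounding is known. We do not assume any of its results.

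\paragraph{$\rho$-replicability.}
Differentiating output probabilities with respect to the biases is an established way to prove lower bounds. It appears in the one-coin bound for replicability with shared randomness \cite{ILPS2022}, in fingerprinting arguments \cite{BSU2019,BGH+2023}, and in a multi-coordinate bound for pointwise replicability \cite{Zha2026}. The work of \cite{HIKLY2024} proves a lower bound for nonadaptive $\rho$-replicable algorithms by estimating the surface area of a partition from above and below. Our sum of derivatives plays a role similar to that surface area. The same work saves a factor of about $m$ in samples by letting two runs disagree on $m$ coins, and our algorithm makes a similar trade when $k$ is large.

\paragraph{Level-1 inequalities.}
Lemma~\ref{lem:levelone} is the analogue, for biased coins, of the level-1 inequality for decision trees; see \cite{OS2007,BTW2015} and \cite[Theorem 7.1]{Tal2020}. We prove it by the usual exponential moment argument and claim no novelty for it. The new step is to apply it to the outputs of probability above $\frac1{4k}$, which removes the need for a coloring theorem.

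\paragraph{Rounding and elimination.}
Rounding after a shift goes back at least to \cite{SZ1999}. Discarding half of the coins in each round, with geometric schedules for accuracy and confidence, is the pattern of median elimination for multi-armed bandits \cite{EMM2006}. We use this pattern to search for the shift.

\section{Preliminaries}
\subsection{Notation}
Vectors are written in bold, as in $\bp=(p_1,\ldots,p_d)$, and $[d]=\{1,\ldots,d\}$. We write $\partial_i$ for the partial derivative in coordinate $i$, and $|J|$ for the length of an interval $J$. Inside asymptotic notation, $\log x$ means $\max\{1,\log_2x\}$ and all constants are absolute. A tilde hides factors polylogarithmic in $d/\delta$.

\subsection{Sampling Algorithms}
There are $d$ coins with an unknown bias vector $\bp\in[0,1]^d$. At step $t$, an algorithm selects a coin $I_t\in[d]$ and sees a fresh toss $X_t\in\{0,1\}$ with mean $p_{I_t}$. The selection may depend on earlier outcomes and on internal randomness. The output is denoted by $Y$. The \emph{sample complexity} $N$ is the largest total number of tosses in any run. We write $\Pr_\bp$ and $\EE_\bp$ for probability and expectation under $\bp$.

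We use the following two textbook facts.
\begin{lemma}[Hoeffding \cite{Hoe1963}]\label{lem:hoeffding}\leavevmode
\begin{enumerate}
\item If $\EE[Z]=0$ and $|Z|\le b$, then $\EE[e^{\lambda Z}]\le e^{\lambda^2b^2/2}$ for all $\lambda\in\mathbb R$.
\item The mean of $n$ independent tosses of a coin differs from its bias by more than $\alpha>0$ with probability at most $2e^{-2n\alpha^2}$.
\end{enumerate}
\end{lemma}

\subsection{List Replicable Algorithms}
\begin{definition}[\cite{DPVV2023}]
An algorithm for $d$ coins is \emph{$(k,\eps,\delta)$-list replicable} if each $\bp\in[0,1]^d$ has a list $L_\bp\subseteq\mathbb R^d$ of at most $k$ vectors, all within $\ell_\infty$ distance $\eps$ of $\bp$, such that $\Pr_\bp(Y\in L_\bp)\ge1-\delta$.
\end{definition}

The result that we reprove is the following.
\begin{theorem}[Theorems 4.1--4.4 of \cite{CBPV2026}]\label{thm:main}
Let $d,k$ be positive integers with $d+1\le k\le 2^d$.
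\begin{enumerate}
\item For $\eps,\delta\in(0,1/8)$, $(k,\eps,\delta)$-list replicability requires $\Omega\left(\frac{d^2}{\eps^2\log k}\right)$ tosses. At $k=d+1$ this is $\Omega\left(\frac{d^2}{\eps^2\log d}\right)$.
\item For $\eps,\delta\in(0,1)$, $(d+1,\eps,\delta)$-list replicability is achievable with $O\left(\frac{d^2}{\eps^2}\log\frac d\delta\log\frac1\delta\right)$ tosses.
\item For $\eps,\delta\in(0,1)$, $(k,\eps,\delta)$-list replicability is achievable with $O\left(\frac{d^2\log d}{\eps^2\log k}\log^2\frac d\delta\right)$ tosses.
\end{enumerate}
\end{theorem}

\section{Contributions}
We derive Theorem~\ref{thm:main} from two statements, proved in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\begin{theorem}[Theorem~\ref{thm:lower} Restated]
For all integers $d,k\ge1$ and all $\eps,\delta\in(0,1/8)$, a $(k,\eps,\delta)$-list replicable algorithm for $d$ coins has sample complexity $N\ge\frac{d^2}{2048\,\eps^2\ln(4k)}$.
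\end{theorem}

This gives item 1 of Theorem~\ref{thm:main}. The proof applies directly to adaptive randomized algorithms. It uses neither the neighborhood Sperner/KKM lemma nor any volume inequality. It also covers exponentially large $k$, for which \cite{CBPV2026} invokes a separate lower bound for ordinary estimation.

\begin{theorem}[Theorem~\ref{thm:upper} Restated]
For all integers $1\le m\le d$ and all $\eps,\delta\in(0,1)$, some deterministic algorithm for $d$ coins is $((d+1)2^{m-1},\eps,\delta)$-list replicable and has sample complexity $N=O\left(\frac{d^2}{\eps^2m}\log\frac m\delta\right)$.
\end{theorem}

The case $m=1$ gives item 2. For item 3, take the integer $m$ with $(d+1)2^{m-1}\le k<(d+1)2^m$. Then $1\le m\le\log_2k\le d$, and
\begin{equation}\label{eq:m}
\log_2k<m+\log_2(d+1)\le2m\log_2(d+1).
\end{equation}
Hence $\frac1m=O\left(\frac{\log d}{\log k}\right)$ and $N=O\left(\frac{d^2\log d}{\eps^2\log k}\log\frac d\delta\right)$, which proves item 3. The sample bound holds on every run, so the algorithm needs no truncation or repetition. It also needs no division into blocks. Table~\ref{tab:bounds} compares the bounds.

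\begin{table}[H]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{lccc}
\toprule
Reference & Lower bound & Upper bound, $k=d+1$ & Upper bound, $k\in[d+1,2^d]$\\
\midrule
\cite{CBPV2026}
& $\Omega\left(\frac{d^2}{\eps^2\log k}\right)$
& $O\left(\frac{d^2}{\eps^2}\log\frac d\delta\log\frac1\delta\right)$
& $O\left(\frac{d^2\log d}{\eps^2\log k}\log^2\frac d\delta\right)$\\
This note
& $\Omega\left(\frac{d^2}{\eps^2\log k}\right)$
& $O\left(\frac{d^2}{\eps^2}\log\frac1\delta\right)$
& $O\left(\frac{d^2\log d}{\eps^2\log k}\log\frac d\delta\right)$\\
\bottomrule
\end{tabular}
\caption{Number of tosses for $(k,\eps,\delta)$-list replicable estimation of $d$ biases.}
\label{tab:bounds}
\end{table}

\section{Lower Bound}\label{sec:lower}
Section~\ref{subsec:loweroverview} outlines the argument. Section~\ref{subsec:levelone} bounds the gradient of an output probability, and Section~\ref{subsec:lowerproof} deduces the lower bound.

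\subsection{Proof Overview}\label{subsec:loweroverview}
Call an output \emph{heavy} at $\bp$ if its probability under $\bp$ exceeds $\frac1{4k}$. Suppose that one bias moves by $4\eps$. Every member of the old list becomes inaccurate, so the list loses at least $\frac34$ in probability. At most $k\cdot\frac1{4k}=\frac14$ of this loss can take place below the threshold $\frac1{4k}$. Thus the probabilities of heavy outputs change at an average rate of $\Omega(1/\eps)$ in each coordinate, for a total of $\Omega(d/\eps)$.

On the other hand, with $N$ tosses, an output probability $f$ has a gradient of $\ell_1$ norm $O\big(f\sqrt{N\ln(1/f)}\big)$. Summing over heavy outputs bounds the same total by $O(\sqrt{N\log k})$. Comparing the two estimates gives the theorem.

\subsection{A Level-1 Inequality for Coin Tosses}\label{subsec:levelone}
Fix an algorithm with sample complexity $N$. By adding tosses that are ignored, we may assume that it always makes exactly $N$. Put $f_\by(\bp)=\Pr_\bp(Y=\by)$. Summing over the finitely many transcripts $T=(i_1,x_1,\ldots,i_N,x_N)$ gives
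\begin{equation}\label{eq:transcripts}
f_\by(\bp)=\sum_Tc_\by(T)\prod_{t=1}^Np_{i_t}^{x_t}(1-p_{i_t})^{1-x_t}.
\end{equation}
Here $c_\by(T)$ is the probability, over the internal randomness, that the algorithm selects $i_1,\ldots,i_N$ and outputs $\by$ when it is fed the outcomes $x_1,\ldots,x_N$. This number does not depend on $\bp$, so $f_\by$ is a polynomial. Since $\sum_\by c_\by(T)\le1$ for each $T$, only countably many $f_\by$ are nonzero.

\begin{lemma}\label{lem:levelone}
If $\bp\in\left[\frac14,\frac34\right]^d$ and $f_\by(\bp)>0$, then
\[\sum_{i=1}^d|\partial_if_\by(\bp)|\le f_\by(\bp)\sqrt{32N\ln\frac1{f_\by(\bp)}}.\]
\end{lemma}
\begin{proof}
Both sides vanish if $N=0$, so let $N\ge1$. Choose $\bs\in\{-1,1\}^d$ with $s_i\,\partial_if_\by(\bp)=|\partial_if_\by(\bp)|$ for all $i$, and set
\[S=\sum_{t=1}^Ns_{I_t}\left(\frac{X_t}{p_{I_t}}-\frac{1-X_t}{1-p_{I_t}}\right),\qquad\mu=\EE_\bp[S\mid Y=\by].\]
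Differentiating \eqref{eq:transcripts} in the direction $\bs$ multiplies each term by the value of $S$ on its transcript. Therefore
\[\sum_{i=1}^d|\partial_if_\by(\bp)|=\EE_\bp\left[S\,\mathbf 1_{\{Y=\by\}}\right]=f_\by(\bp)\,\mu.\]
Each summand of $S$ has absolute value at most $4$, and has mean zero given the earlier steps and $I_t$. Applying item 1 of Lemma~\ref{lem:hoeffding} to one summand at a time gives $\EE_\bp[e^{\lambda S}]\le e^{8N\lambda^2}$. By Jensen's inequality,
\[f_\by(\bp)\,e^{\lambda\mu}\le\EE_\bp\left[e^{\lambda S}\,\mathbf 1_{\{Y=\by\}}\right]\le e^{8N\lambda^2}.\]
Taking $\lambda=\frac\mu{16N}$ yields $\mu^2\le32N\ln\frac1{f_\by(\bp)}$.
\end{proof}

\subsection{\texorpdfstring{Lower Bound for $k$-List Replicable Algorithms}{Lower Bound for k-List Replicable Algorithms}}\label{subsec:lowerproof}
\begin{theorem}\label{thm:lower}
For all integers $d,k\ge1$ and all $\eps,\delta\in(0,1/8)$, a $(k,\eps,\delta)$-list replicable algorithm for $d$ coins has sample complexity $N\ge\frac{d^2}{2048\,\eps^2\ln(4k)}$.
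\end{theorem}

Fix such an algorithm. Let $\calR=\left[\frac12-2\eps,\frac12+2\eps\right]^d\subseteq\left[\frac14,\frac34\right]^d$ and $\beta=\frac1{4k}$. For $i\in[d]$, define
\[V_i=\sum_\by|\partial_if_\by|\,\mathbf 1_{\{f_\by>\beta\}}.\]
This is a countable sum of nonnegative measurable functions on $\calR$.

\begin{lemma}\label{lem:line}
For every $i\in[d]$, the average of $V_i$ over $\calR$ is at least $\frac1{8\eps}$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a segment that crosses $\calR$ parallel to the $i$th axis, with endpoints $\bp$ and $\bq$. These points are $4\eps$ apart, so $L_\bp$ and $L_\bq$ are disjoint. Hence
\[\sum_{\by\in L_\bp}f_\by(\bp)\ge1-\delta\qquad\text{and}\qquad\sum_{\by\in L_\bp}f_\by(\bq)\le\delta.\]
For each $\by$, we have
\[\int_\sigma|\partial_if_\by|\,\mathbf 1_{\{f_\by>\beta\}}\ \ge\ f_\by(\bp)-f_\by(\bq)-\beta.\]
This is trivial unless the right side is positive. In that case, integrate from $\bp$ to the first point at which $f_\by$ equals $f_\by(\bq)+\beta$, and note that $f_\by>\beta$ until then. Summing over $\by\in L_\bp$ gives
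\[\int_\sigma V_i\ \ge\ 1-2\delta-k\beta\ \ge\ \frac12.\]
So $V_i$ has average at least $\frac1{8\eps}$ on every such segment. Now average over the other $d-1$ coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At every $\bp\in\calR$, Lemma~\ref{lem:levelone} gives
\[\sum_{i=1}^dV_i(\bp)\le\sum_{\by:\,f_\by(\bp)>\beta}f_\by(\bp)\sqrt{32N\ln(4k)}\le\sqrt{32N\ln(4k)}.\]
Averaging over $\calR$ and using Lemma~\ref{lem:line}, we get $\frac d{8\eps}\le\sqrt{32N\ln(4k)}$. Squaring completes the proof.
\end{proof}

\section{Upper Bound}\label{sec:upper}
After an outline in Section~\ref{subsec:upperoverview}, we define the list in Section~\ref{subsec:list} and analyze the algorithm in Section~\ref{subsec:upperproof}. Throughout, $m\in[d]$ and $\eps,\delta\in(0,1)$ are fixed.

\subsection{Proof Overview}\label{subsec:upperoverview}
As in \cite{CBPV2026}, we add a common shift $u\in(0,\eps)$ to all estimates and round down to multiples of $\eps$. As $u$ varies, the rounded value of each coin jumps at most once. A coin needs an accurate estimate only if its jump is close to $u$.

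We search for $u$ by bisection. We keep an interval $J$ of candidate shifts and a set $A$ of coins whose jumps might lie in $J$. In each round we estimate the coins of $A$ and keep the half of $J$ that contains fewer estimated jumps. We then trim both ends of this half by the estimation error. The coins whose estimated jumps lie outside the chosen half are now settled, so $A$ shrinks by at least half. We stop when fewer than $m$ coins are guaranteed to remain. Each remaining coin at most doubles the list.

The estimation error is divided by $\frac32$ in each round. Since $\frac32<2$, the trimmed pieces form a geometric series when measured relative to the current interval. Since $\left(\frac32\right)^2>2$, the sample bounds of the rounds also form a geometric series. The last round dominates both series. It estimates fewer than $m$ coins to accuracy about $\eps m/d$, at a cost of about $\frac{d^2}{\eps^2m}$.

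\subsection{Shifts, Jumps and the Canonical List}\label{subsec:list}
For $x,u\in\mathbb R$, let $R_u(x)=\eps\left\lfloor\frac{x+u}\eps\right\rfloor$. If $u\in(0,\eps)$, then $|R_u(x)-x|<\eps$. An error in $x$ has the same effect as a change of shift:
\begin{equation}\label{eq:shift}
R_u(x')=R_{u+x'-x}(x).
\end{equation}
The \emph{jump} of $x$ is the unique $\tau(x)\in(0,\eps]$ with $x+\tau(x)\in\eps\mathbb Z$. On an open interval $J\subseteq(0,\eps)$, the function $u\mapsto R_u(x)$ takes two values if $\tau(x)\in J$, and is constant otherwise.

\begin{definition}
An open interval $J\subseteq(0,\eps)$ is \emph{sparse} for $\bp$ if $\tau(p_i)\in J$ for fewer than $m$ indices $i$. The \emph{canonical list} of $\bp$ is
\[\calL_\bp=\bigcup_{J\text{ sparse for }\bp}\ \prod_{i=1}^d\{R_u(p_i):u\in J\}.\]
\end{definition}

\begin{lemma}\label{lem:list}
The list $\calL_\bp$ has at most $(d+1)2^{m-1}$ elements, each within $\ell_\infty$ distance $\eps$ of $\bp$.
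\end{lemma}
\begin{proof}
The distance bound follows from $|R_u(x)-x|<\eps$. Every sparse interval lies in a maximal one, so it is enough to take the union over maximal sparse intervals. Such an interval is determined by its left endpoint. This endpoint is one of $0,\tau(p_1),\ldots,\tau(p_d)$, since otherwise the interval could be extended to the left. Thus there are at most $d+1$ maximal sparse intervals, and each contributes at most $2^{m-1}$ vectors.
\end{proof}

\subsection{\texorpdfstring{Upper Bound for $k$-List Replicable Algorithms}{Upper Bound for k-List Replicable Algorithms}}\label{subsec:upperproof}
\begin{theorem}\label{thm:upper}
For all integers $1\le m\le d$ and all $\eps,\delta\in(0,1)$, some deterministic algorithm for $d$ coins is $((d+1)2^{m-1},\eps,\delta)$-list replicable and has sample complexity $N=O\left(\frac{d^2}{\eps^2m}\log\frac m\delta\right)$.
\end{theorem}

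Let $h\ge1$ be the integer with $d<m2^h\le2d$. The rounds are numbered downward from $h$ to $0$, and round $j$ uses the parameters
\[\alpha_j=\frac{\eps}{16\cdot2^h}\left(\frac32\right)^j,\qquad n_j=\left\lceil\frac1{2\alpha_j^2}\ln\frac{4^{j+1}m}\delta\right\rceil.\]

\begin{algorithm}[ht]
\caption{List Replicable Estimation by Bisection}
\label{alg:bisection}
$A\gets[d]$ and $J\gets(0,\eps)$\;
\For{$j=h,h-1,\ldots,0$}{
  For each $i\in A$, set $\hat p_i$ to the mean of $n_j$ fresh tosses of coin $i$\;
  \If{$j\ge1$}{
    Let $H=(a,b)$ be the open half of $J$ that contains $\tau(\hat p_i)$ for fewer $i\in A$ (the left half in a tie)\;
    $A\gets\{i\in A:\tau(\hat p_i)\in H\}$\;
    $J\gets(a+\alpha_j,\,b-\alpha_j)$\;
  }
}
\Return $(R_u(\hat p_1),\ldots,R_u(\hat p_d))$, where $u$ is the midpoint of $J$\;
\end{algorithm}

A coin that leaves $A$ keeps its last estimate. The next lemma holds for all outcomes of the tosses. In particular, it shows that $J$ never becomes empty.

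\begin{lemma}\label{lem:sizes}
At the start of round $j$, we have $|A|<m2^j$ and $|J|\ge\eps2^{j-h}-12\alpha_j\ge4\alpha_j$.
\end{lemma}
\begin{proof}
The last inequality holds because $16\alpha_j\le\eps2^{j-h}$. The other two are clear for $j=h$. A round $j\ge1$ keeps at most half of $A$, and replaces $J$ by an interval of length
\[\frac{|J|}2-2\alpha_j\ge\eps2^{j-1-h}-8\alpha_j=\eps2^{j-1-h}-12\alpha_{j-1}.\qedhere\]
\end{proof}

Let $G$ be the event that, for every $j$, each estimate computed in round $j$ satisfies $|\hat p_i-p_i|\le\alpha_j$.

\begin{lemma}\label{lem:correct}
On $G$, the output of Algorithm~\ref{alg:bisection} belongs to $\calL_\bp$.
\end{lemma}
\begin{proof}
Let $A$, $J$, $u$ and the estimates $\hat p_i$ have their final values.

Suppose $i\notin A$. Then coin $i$ was removed in some round $j$, and $v\mapsto R_v(\hat p_i)$ is constant on the half $H$ chosen in that round. Because of the trimming, $H$ contains every point within distance $\alpha_j$ of a point of $J$. By \eqref{eq:shift}, every $v\in J$ satisfies
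\[R_v(p_i)=R_{v+p_i-\hat p_i}(\hat p_i)=R_u(\hat p_i).\]
In particular $\tau(p_i)\notin J$. Since $|A|<m$, it follows that $J$ is sparse for $\bp$.

Suppose $i\in A$. Then $\hat p_i$ was computed in round $0$. Since $|J|\ge4\alpha_0$, the point $v=u+\hat p_i-p_i$ lies in $J$, and $R_u(\hat p_i)=R_v(p_i)$ by \eqref{eq:shift}.

In both cases the $i$th coordinate of the output lies in $\{R_v(p_i):v\in J\}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on all rounds that precede round $j$. By item 2 of Lemma~\ref{lem:hoeffding}, each estimate of round $j$ has error above $\alpha_j$ with probability at most $\frac{2\delta}{4^{j+1}m}$. By Lemma~\ref{lem:sizes} there are fewer than $m2^j$ such estimates, so
\[\Pr\nolimits_\bp(G^c)\le\sum_{j=0}^h\frac\delta{2^{j+1}}\le\delta.\]
Together with Lemmas~\ref{lem:list} and~\ref{lem:correct}, this proves list replicability.

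Since $\lceil x\rceil\le2x$ for $x\ge1$, we have $n_j\le\frac{j+1}{\alpha_j^2}\ln\frac{4m}\delta$. Using $m4^h\le4d^2/m$, we conclude that
\[N\le\sum_{j=0}^hm2^jn_j\le\frac{256\,m4^h}{\eps^2}\ln\frac{4m}\delta\ \sum_{j\ge0}(j+1)\left(\frac89\right)^j=O\left(\frac{d^2}{\eps^2m}\log\frac m\delta\right).\qedhere\]
\end{proof}

\section{Conclusion}
The bound $\widetilde\Theta\left(\frac{d^2}{\eps^2\log k}\right)$ of \cite{CBPV2026} follows from a level-1 inequality integrated along coordinate lines, together with a bisection search for a rounding shift. The proof also narrows the logarithmic gaps. Fix $\delta\in(0,1/8)$ and let $\eps<1/8$. For $k=d+1$, the upper and lower bounds differ by a factor of $O(\log d)$. For $(d+1)^2\le k\le2^d$, the first inequality in \eqref{eq:m} gives $m>\frac12\log_2k$, so they differ by a factor of $O(\log\log k)$.

\paragraph{Open Problems.}
We do not know the exact order of the sample complexity at $k=d+1$. Algorithm~\ref{alg:bisection} chooses its tosses adaptively, so it does not answer the question of \cite{CBPV2026} whether $\widetilde O(d^2/\eps^2)$ nonadaptive tosses suffice for lists of that size.

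\begin{thebibliography}{WDPRV24}

\bibitem[BGH+23]{BGH+2023}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell.
Stability is stable: Connections between replicability, privacy, and adaptive generalization.
In \emph{STOC}, 2023. arXiv:2303.12921.

\bibitem[BSU19]{BSU2019}
M.~Bun, T.~Steinke, and J.~Ullman.
Make up your mind: The price of online queries in differential privacy.
\emph{Journal of Privacy and Confidentiality}, 9(1), 2019.

\bibitem[BTW15]{BTW2015}
E.~Blais, L.-Y.~Tan, and A.~Wan.
An inequality for the Fourier spectrum of parity decision trees.
arXiv:1506.01055, 2015.

\bibitem[CBPV26]{CBPV2026}
M.~Chen, A.~Bastan, A.~Pavan, and N.~V.~Vinodchandran.
The price of list replicability: Tight bounds for bias estimation.
arXiv:2611.04532, 2026.

\bibitem[CMY23]{CMY2023}
Z.~Chase, S.~Moran, and A.~Yehudayoff.
Replicability and stability in learning.
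arXiv:2304.03757, 2023.

\bibitem[DPVV23]{DPVV2023}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V.~Vinodchandran.
List and certificate complexities in replicable learning.
In \emph{NeurIPS}, 2023. arXiv:2304.02240.

\bibitem[EMM06]{EMM2006}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem[HIK+24]{HIKLY2024}
M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, and C.~Ye.
Replicability in high dimensional statistics.
In \emph{FOCS}, 2024. arXiv:2406.02628.

\bibitem[Hoe63]{Hoe1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[ILPS22]{ILPS2022}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell.
Reproducibility in learning.
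In \emph{STOC}, 2022.

\bibitem[OS07]{OS2007}
R.~O'Donnell and R.~A.~Servedio.
Learning monotone decision trees in polynomial time.
\emph{SIAM Journal on Computing}, 37(3):827--844, 2007.

\bibitem[SZ99]{SZ1999}
M.~Saks and S.~Zhou.
$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$.
\emph{Journal of Computer and System Sciences}, 58(2):376--403, 1999.

\bibitem[Tal20]{Tal2020}
A.~Tal.
Towards optimal separations between quantum and randomized query complexities.
In \emph{FOCS}, 2020. arXiv:1912.12561.

\bibitem[WDPRV23]{WDPRV2023}
J.~Vander Woude, P.~Dixon, A.~Pavan, J.~Radcliffe, and N.~V.~Vinodchandran.
Neighborhood variants of the KKM lemma, Lebesgue covering theorem, and Sperner's lemma on the cube.
arXiv:2306.12593, 2023.

\bibitem[WDPRV24]{WDPRV2024}
J.~Vander Woude, P.~Dixon, A.~Pavan, J.~Radcliffe, and N.~V.~Vinodchandran.
Replicability in learning: Geometric partitions and KKM-Sperner lemma.
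In \emph{NeurIPS}, 2024.

\bibitem[Zha26]{Zha2026}
G.~Zhang.
The optimal sample complexity of pointwise replicable agnostic learning.
arXiv:2610.25062, 2026.

\end{thebibliography}

\end{document}
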